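# A Dichotomy for Distributional Learning of Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which ways of defining nonterminals by their distribution support efficient learning of context-free grammars. We consider every definition built by union and intersection from contexts and strings, each used positively or negatively. The learner receives a representative sample and asks membership and equivalence queries. A finite test divides these definitions into two kinds. One algorithm handles those of the first kind in polynomial time. Each definition of the second kind forces every learner to take $2^{s^{\Omega(1)}}$ steps on targets of size $s$, with no complexity-theoretic assumption. In particular, the "dual" approach tolerates any fixed number of negative contexts, while a single negative string makes the "primal" approach intractable.

**Keywords:** distributional learning; context-free grammars; query learning; lower bounds

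## 1. Introduction

A distributional learner (Clark and Yoshinaka, 2016) gives each nonterminal a meaning in terms of the target language $L$. Say that a context $(u,v)$ *accepts* a string $x$ if $uxv\in L$, and *rejects* it otherwise. In the dual approach, a nonterminal stands for the set $C^{\triangleleft}$ of strings accepted by every context in a finite set $C$. In the primal approach, it stands for $K^{\triangleright\triangleleft}$, where $K^{\triangleright}$ is the set of contexts that accept every string in a finite set $K$.

Kanazawa and Yoshinaka (2021) found that the dual approach tolerates negation. A nonterminal may stand for

$$C^{\triangleleft}\cap D^{\overline{\triangleleft}},\tag{1}$$

where $D^{\overline{\triangleleft}}$ consists of the strings rejected by every context in $D$, or for any Boolean combination of such tests. In their footnote 5 they proposed the mirror image,

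$$(K^{\triangleright}\cap M^{\overline{\triangleright}})^{\triangleleft},\tag{2}$$

where $M^{\overline{\triangleright}}$ consists of the contexts that reject every string in $M$. They left open how to learn the resulting grammars. Their footnote 4 observes that their algorithm also has no guarantee when (1) is replaced by its closure under $(\cdot)^{\triangleright\triangleleft}$. Behind both remarks is a general question: which distributional definitions of nonterminals make efficient learning possible?

Polynomial update time cannot settle this question, since a learner can meet that requirement by postponing its work (Pitt, 1989). Distributional learners have a more substantial virtue. Once the data exhibit the productions and the defining strings and contexts, only polynomially many candidate productions remain to be weeded out. To measure this, we give the learner a representative sample (Angluin, 1981; Tajima et al., 2004) along with membership and equivalence queries (Angluin, 1987a), and we count its total running time.

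In this paper, we answer the question in this model for all definitions built from (1) and (2) by union and intersection. An explicit finite condition classifies each of them as *tame* or *wild*. All tame definitions are handled by one polynomial-time algorithm, which covers the Boolean dual approach, the primal approach, and their mixtures. Every wild definition is exponentially hard, even for right-linear targets over a fixed alphabet. Definition (2) is wild already when $|K|=|M|=1$. We also prove that the closure of (1) is exponentially hard.

The algorithm builds on the error diagnosis of Shapiro (1983) and Angluin (1987b), and on Yoshinaka's (2012) combination of primal and dual nonterminals without negation. Angluin and Kharitonov (1995) proved that unrestricted context-free grammars are hard to learn, under cryptographic assumptions. Our main task is different: we must hide a hard problem in a grammar *all* of whose nonterminals have definitions of a prescribed form, known to the learner.

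## 2. Preliminaries

We write $[n]$ for $\{1,\dots,n\}$. A CFG $G=(N,\Sigma,P,I)$ has a set $I$ of initial nonterminals. Its *size* is the number of symbols needed to write it. Its *rank* is the largest number of nonterminals on a right-hand side.

Following Kanazawa and Yoshinaka (2021), we call a family $(X_A)_{A\in N}$ of languages a *sound pre-fixed point* (SPP) of $G$ if $X_A\subseteq L(G)$ for all $A\in I$, and
$$u_0X_{B_1}u_1\cdots X_{B_n}u_n\subseteq X_{B_0}$$
for every production $B_0\to u_0B_1u_1\cdots B_nu_n$. In that case $X_A$ contains every string derived from $A$. Also, $uX_Av\subseteq L(G)$ whenever an initial nonterminal derives $uAv$.

For a context $c=(u,v)$, let $c[x]=uxv$. For $T\subseteq\Sigma^*$, let $\mathrm{Sub}(T)$ and $\mathrm{Con}(T)$ be the sets of strings $x$ and of contexts $c$, respectively, that occur in some $c[x]\in T$.

**Schemes.** Fix a language $L$ and *parameters* consisting of strings $w_1,\dots,w_p$ and contexts $d_1,\dots,d_q$. The *type* of a context $c$ is $\{\,i\mid c\text{ accepts }w_i\,\}$. Let $\Omega$ be the set of all subsets of $[p]$. For a string $x$, put
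$$b(x)=\{\,j\mid d_j\text{ accepts }x\,\},\qquad R(x)=\{\varnothing\}\cup\{\,\text{type of }c\mid c\text{ rejects }x\,\}.$$

A *scheme* is a set $\Phi$ of pairs $(b,R)$, where $b\subseteq[q]$ and $\varnothing\in R\subseteq\Omega$, such that $(b,R)\in\Phi$ and $\varnothing\in R'\subseteq R$ imply $(b,R')\in\Phi$. With the given parameters, $\Phi$ *defines* the set $\{\,x\mid(b(x),R(x))\in\Phi\,\}$.

Schemes are a normal form for expressions built by $\cup$ and $\cap$ from the sets $\{d_j\}^{\triangleleft}$, the sets $\{d_j\}^{\overline{\triangleleft}}$, and the sets (2) with $K,M\subseteq\{w_1,\dots,w_p\}$ and $K\ne\varnothing$. Indeed, membership in (2) says that certain nonempty types are absent from $R(x)$. Conversely, the absence of any one nonempty type is expressed by a set (2).

A scheme $\Phi$ is *wild* if there are $\tau_1,\dots,\tau_q\in\Omega$, a pair $(b,R)\in\Phi$, and $\tau\in R$ such that

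- (W1) $(b,\Omega)\notin\Phi$;
- (W2) $\tau_j\in R$ for every $j\notin b$;
- (W3) $\tau\supseteq\kappa$, where
$$\kappa=\bigl\{\,i\in[p]\bigm|(\{\,j\mid i\in\tau_j\,\},\ \{\,\sigma\in\Omega\mid i\notin\sigma\,\})\in\Phi\,\bigr\}.\tag{3}$$

Otherwise $\Phi$ is *tame*. Think of $\tau_j$ as the type of $d_j$. Then $\kappa$ lists the parameter strings that are certain to belong to the defined set. Wildness says that the set can have a member that is neither certified by the parameter contexts nor subsumed by those strings.

**Learning.** Let $\mathcal F$ be a finite set of schemes. An *$\mathcal F$-grammar* is a CFG $G$ together with a scheme in $\mathcal F$ and parameters for each nonterminal, such that the sets they define relative to $L=L(G)$ form an SPP. A finite set $T\subseteq L$ is a *representative sample* if

- every production is used in some derivation of a string in $T$, and
- every parameter in $\mathrm{Sub}(L)$ or $\mathrm{Con}(L)$ is in $\mathrm{Sub}(T)$ or $\mathrm{Con}(T)$, respectively.

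Its size is $\|T\|=\sum_{t\in T}(|t|+1)$.

A learner receives $\Sigma$ and an arbitrary representative sample. It may ask whether a string is in $L$. It may also submit any CFG $H$. If $L(H)=L$, it has finished, and otherwise it receives a string on which the two languages differ. It runs in *polynomial time* if, at every moment, the time used is polynomial in the sizes of the target and the sample and in the length of the longest counterexample so far.

A class of grammars with parameters is *exponentially hard* if there are an alphabet and a $\delta>0$ with the following property. For every learner and infinitely many $s$, there are a target and a representative sample, both of size at most $s$, and correct answers with counterexamples of length at most $s$, on which the learner has not finished after $2^{s^\delta}$ steps.

## 3. Learnability of Tame Schemes

Tameness confines the defined set between two simple bounds.

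**Proposition 1** *Let $X$ be defined by a tame scheme. There are a Boolean combination $D$ of the sets $\{d_j\}^{\triangleleft}$ and a set $K\subseteq\{w_1,\dots,w_p\}$ such that*
$$D\cup K\subseteq X\subseteq D\cup K^{\triangleright\triangleleft}.\tag{4}$$

**Proof** Let $\tau_j$ be the type of $d_j$, and define $\kappa$ by (3). Put $K=\{\,w_i\mid i\in\kappa\,\}$ and $D=\{\,x\mid(b(x),\Omega)\in\Phi\,\}$. Then $D\subseteq X$. Since $b(w_i)=\{\,j\mid i\in\tau_j\,\}$ and no type in $R(w_i)$ contains $i$, we also have $K\subseteq X$.

If $x\in X-D$, then $(b(x),R(x))$ satisfies (W1) and (W2). By tameness, no type in $R(x)$ includes $\kappa$. So no context in $K^{\triangleright}$ rejects $x$. ■

Algorithm 1 uses pairs $(\beta,K)$ as nonterminals. Here $\beta$ is a truth table on a list of contexts. We write $[\![\beta]\!]$ for the set of strings whose acceptance by those contexts satisfies $\beta$. Membership in $[\![\beta]\!]$ takes one query per context to decide.

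---

**Algorithm 1:** Learner for tame schemes.

**Parameters:** Positive integers $p,q,r$.
**Data:** A representative sample $T$; membership and equivalence oracles for $L$.
**Result:** A grammar for $L$.

1. Let $N$ consist of all $(\beta,K)$, where $\beta$ uses at most $q$ contexts from $\mathrm{Con}(T)\cup\{(\varepsilon,\varepsilon)\}$, $K\subseteq\mathrm{Sub}(T)$, and $|K|\le p$. Let $S=(\beta_0,\varnothing)$, where $\beta_0$ tests acceptance by $(\varepsilon,\varepsilon)$.
2. Let $P$ consist of all productions $B_0\to u_0B_1u_1\cdots B_nu_n$ over $N$ with nonempty right-hand side, where $n\le r$ and each $u_i$ is a concatenation of at most $r+1$ strings from $\mathrm{Sub}(T)$.
3. Submit $(N,\Sigma,P,\{S\})$, adding a fresh initial nonterminal that derives only $\varepsilon$ if $\varepsilon\in L$. Stop if the grammar is correct. Otherwise, find a derivation tree for the counterexample.
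4. Choose a nonterminal node with no nonterminal children. Let $(\beta,K)$ be its label, $x$ its yield, and $c$ the context surrounding it in the current tree.
   - If $x\in[\![\beta]\!]$, replace the subtree at this node by the string $x$, and repeat step 4.
   - Otherwise, if $c$ rejects some $y\in K$, replace the subtree by $y$, and repeat step 4.
   - Otherwise, delete from $P$ the production originally used at this node, and go to step 3.

---

**Theorem 2** *Suppose the target has rank at most $r$ and an SPP whose components satisfy (4), each with at most $p$ parameter strings and $q$ parameter contexts. Then Algorithm 1 learns it in polynomial time. The number of equivalence queries is polynomial in $\|T\|$ alone.*

**Proof** For $B=(\beta,K)$, let $E(B)=[\![\beta]\!]\cup K$. Call a production $(\beta,K)\to u_0B_1u_1\cdots B_nu_n$ *admissible* if
$$u_0E(B_1)u_1\cdots E(B_n)u_n\subseteq[\![\beta]\!]\cup K^{\triangleright\triangleleft}.$$

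**Claim 1** The admissible productions created in step 2 derive every nonempty string of $L$ from $S$.

Let $A$ be a nonterminal occurring in a target production, with sets $X_A,D_A,K_A$ as in (4). It occurs in a derivation of a string in $T$. So $K_A\subseteq X_A\subseteq\mathrm{Sub}(L)$, and hence $K_A\subseteq\mathrm{Sub}(T)$. Contexts outside $\mathrm{Con}(L)$ reject everything and can be eliminated from the description of $D_A$. Thus $N$ contains a pair $\hat A=(\beta_A,K_A)$ with $[\![\beta_A]\!]=D_A$.

In each target production, erase in all possible ways occurrences of right-hand side nonterminals that derive $\varepsilon$. Discard the productions with empty right-hand side. The remaining productions generate $L-\{\varepsilon\}$, and the sets $X_A$ satisfy the corresponding inclusions. Replace each $A$ by $\hat A$, and add $S\to\hat A$ for the initial nonterminals $A$. All these productions are created in step 2, and they are admissible by (4). This proves Claim 1.

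**Claim 2** Started on a derivation tree of a string outside $L$, step 4 ends by deleting an inadmissible production.

Both kinds of replacement keep the yield of the tree outside $L$. Both replace a node labeled $B$ by a string in $E(B)$. Neither is possible at the root, since $[\![\beta_0]\!]=L$. So the third case occurs at some node. There we have $x\in u_0E(B_1)u_1\cdots E(B_n)u_n$ and $x\notin[\![\beta]\!]$. Moreover, $c$ belongs to $K^{\triangleright}$ and rejects $x$, so $x\notin K^{\triangleright\triangleleft}$. This proves Claim 2.

By induction, every hypothesis generates a superset of $L$, and every counterexample removes a production. For fixed $p,q,r$, the initial set $P$ has size polynomial in $\|T\|$.

Since no right-hand side in $P$ is empty, a counterexample $z$ has a derivation tree with at most $2|z||N|$ nonterminal nodes, and such a tree can be found in polynomial time. Each replacement lengthens the yield by at most $\|T\|$. So each round takes polynomial time. ■

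## 4. A Family of Hard Automata

To keep the dichotomy unconditional, we need small automata that usually agree with a language having no small grammar. Such families are used in the manner of Angluin (1990) and Hellerstein et al. (1996). The construction below turns a gap version of Hamming distance into a total problem, as Wang and Wu (2026) do by other means in communication complexity. The device of fixing a maximal overrepresented set of coordinates comes from Göös et al. (2016).

We use the bounded differences inequality (McDiarmid, 1989). If a function of $n$ independent signs changes by at most $1$ when one sign changes, then it exceeds its mean by $t\ge0$ or more with probability at most $e^{-2t^2/n}$. The same bound holds below the mean. In particular, a sum of $n$ uniform signs is at least $t$ with probability at most $e^{-t^2/(2n)}$.

From now on, $m$ is a sufficiently large power of two.

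**Proposition 3** *There are a length $\Lambda$ with $m\le\Lambda\le m^{O(1)}$, a language $F\subseteq\{0,1\}^\Lambda$, and a random language $F^*\subseteq\{0,1\}^\Lambda$ such that*

*(a) $F^*$ is always a union of $m^{O(1)}$ languages, each accepted by a DFA with $m^{O(1)}$ states;*

*(b) on each fixed string, $F$ and $F^*$ differ with probability at most $2^{-m}$;*

*(c) every CFG $H$ with $L(H)\cap\{0,1\}^\Lambda=F$ has size greater than $2^{m/2}$.*

**Proof** Let $n=m^{10}$, $k=m^8$, and $\ell=n+n^2\log_2k$. A *block* is a binary string of length $\ell$, read as a pair $(x,h)$ with $x\in\{\pm1\}^n$ and $h\colon[n]^2\to[k]$.

Consider an ordered pair of blocks $(x,h),(y,h')$, and let $J=\{\,i\mid x_i=y_i\,\}$. The pair is *faulty* if, for some $j\notin J$, there are ten distinct $i\in J$ with the same value $h(j,i)$. It is *opposed* if it is not faulty and $x\ne y$. By the pigeonhole principle,
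$$|J|\le9k\qquad\text{for every opposed pair.}\tag{5}$$

Let $\Lambda=8\ell$. A string $\beta_1\beta_2\beta_3\beta_4\beta_1'\beta_2'\beta_3'\beta_4'$ of eight blocks has four pairs $(\beta_a,\beta_a')$. It belongs to $F$ if some pair is faulty or no pair is opposed.

Choose $v_1,\dots,v_n\in\{\pm1\}^n$ uniformly and independently. A pair *passes* if, for some $t$, both inner products $v_t\cdot x$ and $v_t\cdot y$ are at least $\sqrt n/2$. A string belongs to $F^*$ if some pair is faulty or all four pairs pass.

(a). A fault is witnessed by a choice of the pair, the eleven indices, the values of $x$ at these indices, and the common value of $h$. There are $m^{O(1)}$ choices, and each merely prescribes some bits of the input. For passing, there are $n^4$ ways to choose one $v_t$ for each pair. For each choice, a DFA computes the eight inner products in turn, remembering only its position and one partial sum.

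(b). A string with a faulty pair is in both languages, so consider a string with none.

If no pair is opposed, then $x=y$ in each pair. The variable $v_t\cdot x$ is symmetric, with second moment $n$ and fourth moment at most $3n^2$. By the Paley–Zygmund inequality applied to its square, it is at least $\sqrt n/2$ with probability at least $\frac12\cdot(\frac34)^2\cdot\frac13=\frac3{32}$. So the string is missing from $F^*$ with probability at most $4(29/32)^n$.

If some pair is opposed, that pair passes only if $\sum_{i\in J}v_{t,i}x_i\ge\sqrt n/2$ for some $t$. By (5), this has probability at most $ne^{-n/(72k)}=ne^{-m^2/72}$. Both bounds are below $2^{-m}$.

**Claim 1** Any set $\mathcal A$ containing at least a fraction $2^{-m}$ of all blocks contains an opposed pair.

Let $H_x=\{\,h\mid(x,h)\in\mathcal A\,\}$. The set $X$ of those $x$ for which $H_x$ has density at least $2^{-m-1}$ itself has density at least $2^{-m-1}$.

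For $x\in X$, call an assignment of values to $t$ entries of $h$ *heavy* if at least a fraction $(2/k)^t$ of $H_x$ extends it. The fraction extending it is at most $2^{m+1}k^{-t}$, so a heavy assignment has $t\le m+1$. The empty assignment is heavy. Choose a maximal heavy assignment, and let $H_x'$ be the set of its extensions in $H_x$. Let $I_x$ be the set of $j$ for which it assigns some entry $h(j,i)$. By maximality, for uniform $h\in H_x'$, any ten unassigned entries take prescribed values with probability less than $(2/k)^{10}$.

There are at most $(2n+1)^{m+1}$ possibilities for $I_x$ together with the restriction of $x$ to $I_x$. So both are constant on some $X'\subseteq X$ of density $\alpha\ge(4n+2)^{-m-1}$.

Apply the bounded differences inequality to the Hamming distance from $X'$. This distance vanishes on $X'$, so its mean is at most $\sqrt{n\ln(1/\alpha)/2}$. Since $-X'$ also has density $\alpha$, the minimum of the distance on $-X'$ exceeds the mean by at most the same amount. Hence there are $x,y\in X'$ whose agreement set $J$ satisfies
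$$|J|\le\sqrt{2n\ln(1/\alpha)}\le m^6.$$

In particular, $x\neq y$. Since $I_x\subseteq J$, all entries $h(j,i)$ with $j\notin J$ are unassigned. A uniform $h\in H_x'$ therefore produces a fault with probability at most
$$n\,|J|^{10}\,k\,(2/k)^{10}\le2^{10}/m^2<1.$$
Take $h\in H_x'$ producing no fault, and any $h'\in H_y$. This proves Claim 1.

(c). Suppose that $H$ has size at most $2^{m/2}$. Convert it to Chomsky normal form with $O(2^{m/2})$ nonterminals. For every string $u$ of four blocks, $uu\in F$. In a derivation tree for $uu$, descend into the child with the longer yield until the yield has length in $(2\ell,4\ell]$. Label $u$ with the nonterminal reached and the interval of positions it spans.

There are at most $O(2^{m/2})\Lambda^2\le2^m$ labels, so some label is shared by at least a fraction $2^{-m}$ of all $u$. Its interval contains a whole block, say from the $a$-th pair. It is disjoint from the other block of that pair, which lies $4\ell$ positions away.

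By averaging, we can fix the other three blocks of $u$ so that at least a fraction $2^{-m}$ of the choices of the $a$-th block give this label. By Claim 1, two such choices form an opposed pair $(\beta,\beta')$. Exchanging the two labeled subtrees yields a string of $L(H)$ whose $a$-th pair is $(\beta,\beta')$ and whose other pairs consist of equal blocks. This string is not in $F$, a contradiction. ■

We regard the disjoint union of the DFAs in (a) as one automaton $\mathcal M$, with total deterministic transitions and several initial states. We write $M_s$ for the language accepted from state $s$. By adding unreachable states, we arrange that the state set does not depend on the random choices and that some $M_s$ equals $\{0,1\}^*$.

**Proposition 4** *A class of grammars with parameters is exponentially hard if, over a fixed alphabet, there are for each $m$ a random grammar $G$ in the class, a fixed sample $T$, and a fixed language $L_\infty$ such that*

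- *$G$ and $T$ have size $m^{O(1)}$, and $T$ is always representative for $G$;*
- *$L_\infty\cap\{0,1\}^\Lambda=F$;*
- *on each fixed string $z$, the languages $L(G)$ and $L_\infty$ differ with probability at most $(|z|+2)2^{-m}$.*

**Proof** Run the learner on $T$ for $2^{m/2}$ steps, answering membership queries according to $L_\infty$. By Proposition 3(c), each grammar it submits disagrees with $L_\infty$ on some string in $\{0,1\}^\Lambda$. Return the lexicographically first such string.

This run does not depend on $G$. The sum of $|z|+2$ over all queried strings and counterexamples $z$ is at most $(\Lambda+3)2^{m/2}$. So with probability at least $1-(\Lambda+3)2^{-m/2}>0$, every answer is correct for $L(G)$. ■

Since the last probability tends to $1$, averaging extends the bound to randomized learners.

## 5. Dichotomy and Hardness Theorems

**Theorem 5** *Let $\mathcal F$ be a finite set of schemes, and let $r\ge1$. If every scheme in $\mathcal F$ is tame, the $\mathcal F$-grammars of rank at most $r$ are learnable in polynomial time. Otherwise they are exponentially hard, even when the target is right-linear and the learner is told its nonterminals and their parameters.*

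**Proof** The first part follows from Proposition 1 and Theorem 2. For the second, let $\Phi\in\mathcal F$ be wild, and fix $\tau_1,\dots,\tau_q,b,R,\tau,\kappa$ as in (W1)–(W3).

We embed $\mathcal M$ in a $\{\Phi\}$-grammar. The contexts that reveal the meaning of a nonterminal will contain a uniformly random password $\pi=\pi_1\cdots\pi_m\in\{0,1\}^m$. The nonterminals that generate those contexts must themselves be defined by $\Phi$, so the construction is recursive.

The alphabet $\Sigma$ consists of $0,1,\star,\mathtt g$ and the letters $\mathtt a_i$ ($i\in[p]$), $\mathtt e_j$ ($j\in[q]$), and $\#_\sigma$ ($\sigma\in\Omega$). Let
$$\Gamma=\Sigma-\{\,\mathtt a_i\mid i\notin\tau\,\},\qquad\widehat{L_0}=L_0\cup(\Gamma^*-\{0,1\}^*)\quad\text{for }L_0\subseteq\{0,1\}^*.$$

A *role* is a state of $\mathcal M$ or one of the symbols $U,S,P_0,\dots,P_m$. There are three nonterminals for each role. Distinct nonterminals with the same role are *twins*. Give the nonterminals distinct names $\langle A\rangle\in\{0,1\}^\lambda$, where $\lambda=O(\log m)$. The parameters of $A$ are
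$$w_{A,i}=\mathtt a_i\langle A\rangle,\qquad d_{A,j}=(\mathtt g\,\mathtt e_j\langle A\rangle,\ \varepsilon).$$
Put $W_A^\sigma=\{\,w_{A,i}\mid i\in\sigma\,\}$ and $W_A=W_A^{[p]}$. Let
$$D_{A,j}=\begin{cases}W_A^{\tau_j}\cup(\Sigma^*-W_A)&\text{if }j\in b,\\ W_A^{\tau_j}&\text{if }j\notin b.\end{cases}$$
A string is *long* if its length exceeds $\lambda+1$, the length of the parameter strings.

We now define a language $Z_\rho$ for each role $\rho$. If $A$ has role $\rho$, we write $Z_A=Z_\rho$, let $Y_A$ be the set of long strings in $Z_A$, and put
$$X_A=Y_A\cup W_A^\kappa.$$
Some roles have *keys*, each with a *tail language*:

| Role | Key | Tail language |
|---|---|---|
| $S$ | $\star$ | $\Sigma^*$ |
| $S$ | $\mathtt g$ | $Z_{P_0}$ |
| $P_0$ | $\mathtt e_j\langle B\rangle$ | $D_{B,j}$ |
| $P_t$ ($0\le t<m$) | $\pi_{t+1}$ | $Z_{P_{t+1}}$ |
| $P_m$ | $\#_\sigma\langle B\rangle\langle B'\rangle$, for twins $B,B'$ | $X_{B'}\cup W_B^\sigma$ |

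A string that begins with a key of $\rho$ belongs to $Z_\rho$ if and only if the rest of it is in the tail language. Any other string belongs to $Z_\rho$ if and only if it is in the *default language* of $\rho$. The default language is $\widehat{M_s}$ for a state $s$, $\Sigma^*$ for $U$, $\widehat{F^*}$ for $S$, and $\Gamma^*$ for each $P_t$.

Keys are nonempty, and no key of a role is a prefix of another. So this is a definition by recursion on length. No key contains a letter $\mathtt a_i$, and $\kappa\subseteq\tau$, so $X_A\subseteq Z_A$.

Fix a nonterminal $S_0$ with role $S$, and let $L=X_{S_0}$.

**Claim 1** If a context rejects a member of $Y_A$, then its type with respect to the parameters of $A$ is in $R$.

Call a context $c$ *harmless in* a language $Z$ if
$$c[Y_A]\subseteq Z\qquad\text{or}\qquad\{\,i\mid c[w_{A,i}]\in Z\,\}\in R.$$
For $c\ne(\varepsilon,\varepsilon)$, this depends only on the long strings of $Z$. We show by induction on $|u|$ that $(u,v)$ is harmless in every $Z_\rho$. The case $\rho=U$ is trivial.

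If $u$ does not begin with a key of $\rho$, neither does $uw_{A,i}v$. This string then belongs to $Z_\rho$ exactly when it belongs to $\Gamma^*$. The set of such $i$ is $\tau$ or $\varnothing$, and both are in $R$.

Otherwise, $u$ is a key followed by some $u'$. We must show that $c'=(u',v)$ is harmless in the tail language.

- For $\Sigma^*$ this is trivial, and for $Z_{P_t}$ it is the induction hypothesis.
- Consider $D_{B,j}$. If $j\in b$, it contains all long strings and hence $c'[Y_A]$. If $j\notin b$, the set of indices is $\tau_j$ or $\varnothing$, and (W2) applies.
- Consider $X_{B'}\cup W_B^\sigma$. It has the same long strings as $Z_B$, so the induction hypothesis applies unless $c'=(\varepsilon,\varepsilon)$. In that case, either $A\in\{B,B'\}$ and the language includes $Y_A$, or the set of indices is $\varnothing$.

Finally, $L$ has the same long strings as $Z_S$, so every context other than $(\varepsilon,\varepsilon)$ is harmless in $L$. So is $(\varepsilon,\varepsilon)$, because $Y_A\subseteq L$ if $A=S_0$, and $W_A\cap L=\varnothing$ otherwise. This proves Claim 1.

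**Claim 2** With the parameters of $A$, the scheme $\Phi$ defines exactly $X_A$.

The context $d_{A,j}$ accepts exactly the strings in $D_{A,j}$. Hence $b(x)=b$ for $x\notin W_A$, and $b(w_{A,i})=\{\,j\mid i\in\tau_j\,\}$. For each $\sigma\in\Omega$ and each twin $A'$ of $A$, the context
$$(\mathtt g\,\pi\,\#_\sigma\langle A\rangle\langle A'\rangle,\ \varepsilon)\tag{6}$$
accepts exactly the strings in $X_{A'}\cup W_A^\sigma$, so it has type $\sigma$. There are three cases.

If $x\in Y_A$, then $R(x)\subseteq R$ by Claim 1. Thus $x$ is in the defined set.

If $x\notin Y_A\cup W_A$, then $x\notin X_{A'}$ for some twin $A'$, because the sets of the two twins intersect in $Y_A$. The contexts (6) give $R(x)=\Omega$. By (W1), $x$ is not in the defined set.

If $x=w_{A,i}$, then $R(x)=\{\,\sigma\mid i\notin\sigma\,\}$, since every type occurs. By (3), $x$ is in the defined set exactly when $i\in\kappa$. This proves Claim 2.

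Let $G$ have the initial nonterminal $S_0$ and all productions
$$A\to z\quad(z\in X_A,\ |z|\le3\lambda+2),\qquad A\to uC\quad(1\le|u|\le2\lambda+1,\ uX_C\subseteq X_A).$$
It is right-linear and has size $m^{O(1)}$.

**Claim 3** The set of strings derived from $A$ in $G$ is $X_A$.

By the choice of productions, every derived string is in $X_A$. For the converse, we use induction on length. Let $z\in X_A$ with $|z|>3\lambda+2$. Write $z=uy$, where $u$ is the key with which $z$ begins if there is one, and $|u|=2\lambda+1$ otherwise. Then $y$ is long, and so is every string in $uX_C$ for any $C$. It therefore suffices to find $C$ with $y\in Z_C$ and $uX_C\subseteq Z_A$.

Suppose that $u$ is a key. If the tail language is $\Sigma^*$ or $Z_{P_t}$, take $C$ with role $U$ or $P_t$, respectively. If it is $D_{B,j}$, then $j\in b$ because $y$ is long, and we take $C\ne B$ with role $U$. If it is $X_{B'}\cup W_B^\sigma$, take $C=B'$.

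Suppose that $z$ begins with no key. Keys have length at most $2\lambda+1$, so the default language governs all extensions of $u$. If $A$ has role $U$, take $C=A$. Otherwise the default language is a union of languages $\widehat{M_s}$, and we choose one containing $z$. If $u$ is binary, let the role of $C$ be the state reached from $s$ on $u$. If $u$ is not binary, let it be a state accepting $\{0,1\}^*$, so that $Z_C=\Gamma^*$. This proves Claim 3.

Thus $G$ is a $\{\Phi\}$-grammar for $L$. It remains to apply Proposition 4.

Define $L_\infty$ in the same way as $L$, but with $F$ in place of $F^*$ and with the key $\pi_1$ of $P_0$ removed. It does not depend on the random choices, and $L_\infty\cap\{0,1\}^\Lambda=F$. All the $P_t$ have the default language $\Gamma^*$. So $L$ and $L_\infty$ can differ only where $F$ and $F^*$ differ, or on strings beginning with $\mathtt g\pi$. For a fixed string, this has probability at most $2\cdot2^{-m}$.

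Let $T$ consist of all strings of $L$ of length at most $3\lambda+4$. It has size $m^{O(1)}$. Since $3\lambda+4<m$, it does not depend on the random choices.

The grammar contains $S_0\to\star A$ and $A\to\star^{\lambda+2}$ for every $A$. So $A\to z$ is used in deriving $\star z\in T$, and $A\to uC$ is used in deriving $\star u\star^{\lambda+2}\in T$. Also, $\star w_{A,i}\in T$. If $d_{A,j}$ accepts any string, it accepts $\varepsilon$ or some $w_{A,i}$, and so belongs to $\mathrm{Con}(T)$. Hence $T$ is representative.

The nonterminals and their parameters do not depend on the random choices either, so revealing them does not affect the proof of Proposition 4. ■

**Corollary 6** *Fix the rank and the number of parameters. Grammars with an SPP consisting of sets*
$$D\cup K_1^{\triangleright\triangleleft}\cup\dots\cup K_n^{\triangleright\triangleleft},$$
*where $D$ is a Boolean combination of context tests and the $K_i$ are nonempty, are learnable in polynomial time. Each of the forms*
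$$(\{w_1\}^{\triangleright}\cap\{w_2\}^{\overline{\triangleright}})^{\triangleleft},\qquad\{w_1\}^{\triangleright\triangleleft}\cap\{w_2\}^{\triangleright\triangleleft},\qquad\{w_1\}^{\triangleright\triangleleft}\cap\{d_1\}^{\triangleleft}$$
*gives an exponentially hard class, already at rank one.*

**Proof** For the union, $\kappa$ contains the indices of all strings in the $K_i$. If $(b,R)\in\Phi$ and (W1) holds, then for some $K_i$ no type in $R$ contains all its indices. So (W3) fails.

For the first hard form, $\kappa=\{1\}$, and we take $R=\Omega-\{\{1\}\}$ and $\tau=\{1,2\}$. For the other two, take $R=\{\varnothing\}$ and $\tau=\varnothing$, with $b=\{1\}$ and $\tau_1=\varnothing$ in the last case. In both, $\kappa=\varnothing$. ■

The closure of (1) involves a quantifier over strings, so it is not a scheme. It needs a separate construction, in which strings are hidden instead of contexts.

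**Theorem 7** *The grammars of rank at most two that have an SPP consisting of sets $(C^{\triangleleft}\cap D^{\overline{\triangleleft}})^{\triangleright\triangleleft}$, with $|C|=1$ and $|D|\le1$, are exponentially hard. Here the parameters are the contexts in $C\cup D$.*

**Proof** Let $\Sigma=\{0,1,\top,\bot,\mathtt a,\mathtt b,\mathtt g,\#\}$. Extend $\mathcal M$ so that $\top$ leads from each old state to an accepting sink, and $\bot$ to a rejecting sink. Let $\mathtt a,\mathtt b,\mathtt g,\#$ leave every state unchanged. Add a copy of the result with no initial states and with final and nonfinal states exchanged. Write $X_s$ for the language now accepted from $s$. Every state $s$ has a counterpart $\bar s$ with $X_{\bar s}=\Sigma^*-X_s$.

Choose $\pi\in\{\mathtt a,\mathtt b\}^m$ uniformly, and let $\Delta=\Sigma-\{\mathtt g\}$. The *auxiliary languages* are $\Sigma^*$, $\Delta^*$, the languages $\Delta^{\le i}$ and $\Delta^ie\Delta^*$ for $0\le i<m$ and $e\in\Delta$, and
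$$B=\Delta^*-\pi\Delta^*,\qquad V=\Sigma^*-\Sigma^*\mathtt g\pi\Sigma^*.$$
Give the states and the auxiliary languages distinct *markers* $\langle\cdot\rangle\in\#\{\mathtt a,\mathtt b\}^\lambda$, independent of the random choices, where $\lambda=O(\log m)$. With $Z$ ranging over the auxiliary languages, put
$$L=\bigl(L(\mathcal M)\cap\{0,1\}\Sigma^*\bigr)\ \cup\ \bigcup_Z\langle Z\rangle Z\ \cup\ \bigcup_s\langle s\rangle(V\cup X_{\bar s}).\tag{7}$$

The grammar $G$ has an initial nonterminal $S$, one nonterminal for each auxiliary language, and one for each state $s$ with $X_s\ne\varnothing$. The productions for $B$ and $V$ are read off from
$$B=\Delta^{\le m-1}\cup\bigcup_{i<m,\ e\ne\pi_{i+1}}\Delta^ie\Delta^*,\qquad V=\Delta^*\cup V\mathtt gB.$$
The other auxiliary languages and the states have right-linear productions that read one letter at a time, together with an $\varepsilon$-production where appropriate. The productions for $S$ are read off from (7). We add the redundant productions $S\to\langle\Sigma^*\rangle A$ for all nonterminals $A$. Then $G$ has rank two and size $m^{O(1)}$, and it generates $L$.

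The closures of the languages derived from the nonterminals form an SPP, because $L$ is closed and $X^{\triangleright\triangleleft}Y^{\triangleright\triangleleft}\subseteq(XY)^{\triangleright\triangleleft}$ for all $X,Y$. The sets $L=\{(\varepsilon,\varepsilon)\}^{\triangleleft}$ and $Z=\{(\langle Z\rangle,\varepsilon)\}^{\triangleleft}$ are closed and have the required form. For a state $s$, we have
$$\{(\langle\Sigma^*\rangle,\varepsilon)\}^{\triangleleft}\cap\{(\langle s\rangle,\varepsilon)\}^{\overline{\triangleleft}}=X_s-V.$$
So it suffices to show that a context $(u,v)$ accepting all of $X_s-V$ accepts every $x\in X_s$.

The string $\mathtt g\pi x$ is in $X_s-V$, so $u\mathtt g\pi xv\in L$. Its initial bit or marker lies within $u$, since neither contains $\mathtt g$. No auxiliary language other than $\Sigma^*$ contains a string with the substring $\mathtt g\pi$. Deleting this substring does not affect acceptance from any state. Inspection of (7) now gives $uxv\in L$.

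Obtain $L_\infty$ from (7) by using $F$ in place of $F^*$ in the first term, and by replacing the languages $V$ and $B$ with $\Sigma^*$ and $\Delta^*$, keeping the markers. Then $L_\infty$ is fixed, and $L_\infty\cap\{0,1\}^\Lambda=F$. It can differ from $L$ on $z$ only if $\pi$ occurs in $z$, or $F$ and $F^*$ differ on the sequence of bits in $z$. This has probability at most $(|z|+1)2^{-m}$.

Let $E$ consist of $\varepsilon$, the markers, and the strings $0^ie$ with $0\le i<m$ and $e\in\Sigma$. Every nonterminal derives a string in $E$. Let $T$ consist of $\langle\Sigma^*\rangle E^3$ and all strings of $L$ that are a marker followed by a member of $E$. No member of $E$ contains $\pi$, so $T$ is fixed.

Each right-hand side consists of at most three letters, markers, or nonterminals, so the first part of $T$ covers all productions. The second part exhibits all parameter contexts. Proposition 4 applies. ■

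## 6. Conclusion

Theorem 5 explains the asymmetry between negative contexts and negative strings. To correct an error, a learner needs some control over the strings a nonterminal stands for. It may be able to recognize such a string by named contexts, or to exchange it for a named string without losing the error. These are the two replacements in Algorithm 1. Within the class of schemes, no other method reaches further: if Algorithm 1 does not learn the grammars of a scheme, no polynomial-time learner does.

Our lower bounds concern learners that submit CFGs and must succeed from every representative sample. They do not rule out identification in the limit with polynomial update time. The hard grammars are highly ambiguous, and we do not know where the boundary lies for unambiguous targets.

Some definitions remain outside the classification. The extended regular expressions of Kanazawa and Yoshinaka (2023) examine the substrings of a string as well as its distribution. Other definitions let an unnamed context count against a string by *accepting* it. An example is the two-sided closure $K^{\blacktriangleright\blacktriangleleft}$ of Kanazawa and Yoshinaka (2021). That set satisfies (4), so Theorem 2 applies to it. Whether the dichotomy extends to all definitions of this kind is open.
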